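# The Exact Convergence Exponent of Gradient Descent with Time-Varying Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods multiply the gradient by a preconditioner that changes at every step. For smooth convex objectives, the known $O(1/T)$ guarantees either depend on the radius of a sublevel set or restrict how the preconditioners change. We determine the rate when only their eigenvalues are controlled. If the eigenvalues stay in an interval whose endpoints have ratio $\kappa$, the worst-case error after $T$ steps is $\Theta(LD^2T^{-2\sqrt\kappa/(\kappa+1)})$, where $L$ is the smoothness constant, $D$ is the initial distance, and the hidden constants are universal. The $1/T$ rate therefore fails for every $\kappa>1$. More generally, we compute the worst case within a factor of 11 for every shrinking sequence of intervals centered at $1/L$, which gives a necessary and sufficient condition for the $1/T$ rate. The exponent is unchanged for diagonal preconditioners in which each learning rate is lowered only once. For quadratic objectives, the exact exponent is $4\sqrt\kappa/(1+\sqrt\kappa)^2$. Finally, a vanishing weight decay restores the $1/T$ rate for arbitrary preconditioners.

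**Index Terms.** Adaptive Gradient Methods, Variable Metric, Inexact Gradients, Lower Bounds, Weight Decay

## I. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$
where $f$ is convex and $L$-smooth and has a minimizer $x^*$. Write $f^*=f(x^*)$ and $D=\|x_0-x^*\|$. Gradient descent reaches error $O(LD^2/T)$ in $T$ steps [1]. This guarantee is useful for overparameterized models because it involves neither the dimension nor the shape of the sublevel sets.

In practice, the gradient is usually rescaled before it is applied. Adaptive methods give each coordinate its own changing learning rate [2]–[5], and quasi-Newton methods use a full matrix. A common safeguard keeps the eigenvalues of this preconditioner in a fixed interval.

A changing preconditioner breaks the classical proof, because the distance to $x^*$ may now increase. Existing analyses replace $D$ by the radius of the initial sublevel set, which can be arbitrarily larger, or they limit the total change of the preconditioner. They leave open whether eigenvalue bounds alone give a $1/T$ rate in terms of $D$ and, if not, what the rate is.

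We settle this question. Our upper bound holds for any sequence of preconditioners and is governed by a single scalar $A_T$. A sum of Huber losses attains it within a factor of 11. When the endpoints of the interval have ratio $\kappa$, the rate is $T^{-\alpha}$ with
$$\alpha=\frac{2\sqrt\kappa}{\kappa+1},$$
the geometric mean of the endpoints divided by their arithmetic mean.

We then examine two update schemes. The first uses diagonal preconditioners that never increase, a property shared by AdaGrad and AMSGrad. This restriction does not improve the exponent. The second adds a vanishing weight decay, and it recovers the rate $1/T$.

## II. Related Work

### A. Variable metric methods

Under eigenvalue bounds alone, $O(1/T)$ rates are known in terms of the sublevel-set radius [6], [7]. Results without that radius rely on quasi-Fejér monotonicity [8]–[10]. They assume that the decreases of the preconditioners are summable, or that the widths of the eigenvalue intervals are summable. This framework has recently been applied to the iterates of AdaGrad [11]. Convergence without Fejér monotonicity is studied in [12] for a different method in general norms.

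### B. Inexact and compressed gradients

A preconditioned gradient is a gradient with relative error, a model discussed in [13]. Sharp linear rates are known under strong convexity [14], and accelerated variants are studied in [15]. Deterministic contractive compressors [16] are another instance of this model.

### C. Weight decay and anchoring

Pulling the iterates toward the initial point is Halpern's iteration [17]. When $x_0=0$, it is a form of decoupled weight decay [18]. Xie and Li [19] relate normalized steepest descent with weight decay to the Frank–Wolfe method. Our analysis of weight decay ends in the standard Frank–Wolfe recursion [20].

### D. Most related work

Vernimmen and Glineur [21] analyze relatively inexact gradient descent on smooth convex functions. They bound the gradient norm in terms of the initial function gap, whereas we bound the function gap in terms of the initial distance.

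Our tools come from performance estimation. Drori and Teboulle [22] identified the Huber loss as the worst case for exact gradient descent. We use the interpolation theorem of Taylor, Hendrickx and Glineur [23], and a potential function of the general type studied in [24].

Exponents that depend on the quality of the search direction also occur in greedy approximation [25], and the sharp exponent of matching pursuit was found in [26]. Those results concern dictionaries and atomic norms, and they do not apply to (1).

## III. Notation and Preliminaries

### A. Preconditioning schemes

Suppose the eigenvalues of a preconditioner lie in $[\eta(1-\delta),\eta(1+\delta)]$. We write it as $\eta P$ with $\|P-I\|\le\delta$, where $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Definition 1.** A *tolerance sequence* is a sequence $\delta_t\in(0,1)$, $t\ge0$. Symmetric matrices $P_t$ are *admissible* if $\|P_t-I\|\le\delta_t$ for all $t$.

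We put $\alpha_t=\sqrt{1-\delta_t^2}$. For a constant tolerance $\delta$, we have $\kappa=(1+\delta)/(1-\delta)$ and $\alpha=\sqrt{1-\delta^2}=2\sqrt\kappa/(\kappa+1)$.

**Remark 1.** A vector $g+r$ equals $Pg$ for some admissible $P$ if and only if $\|r\|\le\delta\|g\|$. For the nontrivial direction with $r\neq0$, take $P=I+(\|r\|/\|g\|)U$, where $U$ is a symmetric orthogonal matrix mapping $g/\|g\|$ to $r/\|r\|$.

### B. Smooth convex interpolation

**Fact 1** ([23]). Let $(x_i,g_i,f_i)$ be finitely many triples. There is a convex $L$-smooth $f$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if, for all $i,j$,
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac1{2L}\|g_i-g_j\|^2. \tag{2}$$

## IV. Gradient Descent with Arbitrary Preconditioners

### A. The Algorithm

Given $x_0$ and a step size $\eta$, the method iterates
$$x_{t+1}=x_t-\eta P_t\nabla f(x_t). \tag{3}$$
The matrix $P_t$ may depend on the objective and on the whole history.

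### B. Convergence Analysis

#### 1) Assumptions

**Assumption 1** (Objective). The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$.

**Assumption 2** (Preconditioners). The matrices $P_t$ are admissible, and $0<\eta\le1/L$.

#### 2) Main Results

The tolerances enter the rate through one quantity.

**Definition 2.** Let $K_0=1$ and
$$K_{t+1}=2t+3-\frac{\delta_t^2(t+1)^2}{K_t},\qquad A_T=\prod_{t=0}^{T-1}\Big(1+\frac{\delta_t^2}{K_t}\Big).$$

Lemma 3 in Appendix A shows that $t+1\le K_t\le2t+1$.

**Theorem 1** (Any tolerance sequence). *Under Assumptions 1 and 2, for all $T\ge1$,*
$$f(x_T)-f^*\le\frac{D^2}{2\eta(T+1)}\,A_T. \tag{4}$$

**Theorem 2** (Matching lower bound). *Let $(\delta_t)$ be nonincreasing, let $\eta=1/L$, and let $T\ge1$. In dimension at most $T$, there are a function satisfying Assumption 1 with a unique minimizer, a point $x_0\neq x^*$, and admissible matrices such that*
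$$f(x_T)-f^*\ge\frac{LD^2}{22(T+1)}\,A_T.$$

The proofs are in Appendices A and B. Let $\mathcal E_T$ be the supremum of $(f(x_T)-f^*)/(LD^2)$ over all dimensions, objectives, initial points and admissible matrices, with $\eta=1/L$.

**Corollary 1** (Exact exponent). *For a constant tolerance, every $\kappa>1$ and every $T\ge1$,*
$$\frac1{22}(T+1)^{-\frac{2\sqrt\kappa}{\kappa+1}}\le\mathcal E_T\le3\,(T+1)^{-\frac{2\sqrt\kappa}{\kappa+1}}.$$

### C. Necessary and sufficient condition for the classical rate

Since $t+1\le K_t\le 2t+1$, the product $A_T$ is bounded exactly when
$$\sum_{t\ge0}\frac{\delta_t^2}{t+1}<\infty. \tag{5}$$
Theorems 1 and 2 then give the following.

**Corollary 2.** *Condition (5) implies $\mathcal E_T=O(1/T)$. For nonincreasing tolerances, it is also necessary.*

To cover every admissible sequence, the conditions in [8]–[10] need $\sum_t\delta_t<\infty$. Condition (5) is much weaker. For example, $\delta_t=(\ln(t+3))^{-\gamma}$ gives the $1/T$ rate if and only if $\gamma>1/2$.

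## V. Two Update Schemes

From now on, the tolerance is a constant $\delta$.

### A. Lowering Each Learning Rate Once

The matrices in Theorem 2 are dense. One might expect diagonal and monotone preconditioners to behave better, particularly with a small step size. The next theorem, proved in Appendix C, shows that the exponent stays the same.

**Theorem 3** (Diagonal preconditioners). *Fix $\delta\in(0,1)$ and $\eta L\in(0,1]$. There are $c_0>0$ and $t_0$, depending only on $\delta$ and $\eta L$, with the following property. For every $T\ge1$, there is an instance of dimension $T+t_0+1$ with $D>0$ that satisfies Assumptions 1 and 2 and has*
$$f(x_T)-f^*\ge c_0\,\frac{D^2}{\eta}\,T^{-\alpha}.$$
*In this instance, every $P_t$ is diagonal with entries in $\{1-\delta,1+\delta\}$, and $P_0\succeq P_1\succeq\cdots\succeq P_{T-1}$.*

### B. Adding a Vanishing Weight Decay

The slow rate arises because the iterates drift away from $x^*$. To counter this, pull them toward $x_0$ before each step:
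$$y_t=(1-\omega_t)x_t+\omega_tx_0,\qquad x_{t+1}=y_t-\eta P_t\nabla f(y_t),\qquad \omega_t=\frac2{t+2}. \tag{6}$$
The weights do not depend on $D$, $T$ or $\kappa$.

**Theorem 4** (Weight decay). *Under Assumptions 1 and 2, scheme (6) satisfies, for all $T\ge1$,*
$$f(x_T)-f^*\le\frac{2D^2}{\eta\alpha^2(T+1)}\le\frac{2\kappa D^2}{\eta(T+1)}.$$

The proof is in Appendix D.

## VI. Discussion

### A. Error decomposition

The first factor in (4) is the usual bound for gradient descent. The factor $A_T$ measures the drift. In the instance of Theorem 2, the objective decreases at every step, yet the squared distance to the minimizer reaches at least $A_TD^2/(2e)$. Bounds stated with the sublevel-set radius absorb this growth into their constant.

### B. Quadratic objectives

Least squares also loses the $1/T$ rate, with a different exponent. The proof is in Appendix E.

**Theorem 5** (Quadratics). *Fix $\delta\in(0,1)$ and $\eta L\in(0,1]$. Over all quadratics satisfying Assumption 1 and all admissible matrices, the worst-case value of $\eta(f(x_T)-f^*)/D^2$ for (3) is*
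$$\Theta\big(T^{-2\alpha/(1+\alpha)}\big)=\Theta\big(T^{-4\sqrt\kappa/(1+\sqrt\kappa)^2}\big).$$
*The constants depend only on $\delta$ and $\eta L$.*

### C. Effect of the ratio $\kappa$

For fixed $\kappa$, method (3) needs $\Theta(\varepsilon^{-(\kappa+1)/(2\sqrt\kappa)})$ steps to guarantee error $\varepsilon LD^2$. At $\kappa=100$, this is about $\varepsilon^{-5}$. Even the fixed accuracy $\varepsilon=1/44$ requires $T+1\ge2^{\sqrt\kappa/2}$. With $\eta=1/L$, scheme (6) needs only $O(\kappa/\varepsilon)$ steps.

### D. Compressed gradients

Suppose a deterministic compressor satisfies $\|\mathcal C(g)-g\|^2\le(1-\theta)\|g\|^2$. By Remark 1, compressed gradient descent without error feedback converges at rate $T^{-\sqrt\theta}$. This is tight over the class of such compressors, because the instance of Theorem 3 applies one fixed map to every gradient.

### E. Scope of the lower bounds

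The lower bounds use adversarial preconditioners and a dimension that grows linearly with $T$. They limit every analysis based only on eigenvalue bounds, diagonal structure and nonincreasing learning rates. They do not show that a particular rule, such as Adam or Top-$K$, is this slow. The lower bound of Theorem 5 uses non-diagonal matrices.

## VII. Conclusion

We determined the worst-case rate of preconditioned gradient descent in terms of the initial distance. The exponent is $2\sqrt\kappa/(\kappa+1)$ for smooth convex objectives and $4\sqrt\kappa/(1+\sqrt\kappa)^2$ for quadratics. The classical rate returns if the eigenvalue interval shrinks as in (5), or if a vanishing weight decay is added. Stochastic gradients and specific adaptive rules remain to be studied.

## Appendix A: Proof of Main Result

### A. Additional notation

In all appendices, we translate so that $x^*=0$ and replace $f$ by $\eta(f-f^*)$. Then $\eta=1$, $f^*=0$ and $L\le1$. In particular, $f$ is 1-smooth. For iteration (3), define
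$$g_t=\nabla f(x_t),\quad r_t=(P_t-I)g_t,\quad z_t=x_t-g_t,\quad h_t=f(x_t)-\tfrac12\|g_t\|^2.$$
Then $z_{t+1}=z_t-r_t-g_{t+1}$. In these variables, (2) with constant 1 reads $h_i\ge h_j+\langle g_j,z_i-z_j\rangle$. Applying it to $x_t$, $x_{t+1}$ and $x^*$ gives
$$0\le h_t\le\langle g_t,z_t\rangle,\qquad h_t-h_{t+1}\ge\langle g_{t+1},z_t-z_{t+1}\rangle. \tag{7}$$

### B. Useful lemmas

**Lemma 1** (Descent). *If $g=\nabla f(x)$ and $\|r\|\le\delta\|g\|$, then $f(x-g-r)\le f(x)-\frac{\alpha^2}2\|g\|^2$.*

*Proof.* By smoothness, the change in $f$ is at most $-\langle g,g+r\rangle+\frac12\|g+r\|^2=\frac12\|r\|^2-\frac12\|g\|^2$. ∎

**Lemma 2** (One-step recursion). *For all $\lambda>0$ and $b\ge0$,*
$$\begin{aligned}&\|z_{t+1}\|^2+2(1-b)\langle g_{t+1},z_{t+1}\rangle+2b\Big(1+\frac1\lambda\Big)h_{t+1}+\Big(1+\frac{2b-b^2}\lambda\Big)\|g_{t+1}\|^2\\&\qquad\le(1+\lambda)\Big(\|z_t\|^2+\frac{2b}\lambda h_t+\frac{\delta_t^2}\lambda\|g_t\|^2\Big).\end{aligned}$$
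*Equality holds if $r_t+bg_{t+1}=-\lambda z_t$, $\|r_t\|=\delta_t\|g_t\|$, and the last inequality of (7) is tight.*

*Proof.* Let $v=r_t+bg_{t+1}$. Young's inequality gives
$$\|z_{t+1}+(1-b)g_{t+1}\|^2=\|z_t-v\|^2\le(1+\lambda)\|z_t\|^2+\Big(1+\frac1\lambda\Big)\|v\|^2,$$
with equality when $v=-\lambda z_t$. By (7), $\langle g_{t+1},r_t\rangle\le h_t-h_{t+1}-\|g_{t+1}\|^2$. Hence
$$\|v\|^2\le\delta_t^2\|g_t\|^2+2b(h_t-h_{t+1})-(2b-b^2)\|g_{t+1}\|^2.$$
Substitute this bound, expand the left side, and use $(1-b)^2+2b-b^2=1$. ∎

**Lemma 3** (Properties of $K_t$).

1. *For every tolerance sequence, $t+1\le K_t\le2t+1$.*
2. *If $(\delta_t)$ is nonincreasing, then $K_t\le(1+\alpha_t)(t+1)$ and $K_{t+1}\ge K_t+1$.*
3. *If $\delta_t=\delta$ for all $t$, then $K_t\ge(1+\alpha)t$.*

*Proof.* The bounds on $K_t$ hold at $t=0$, and we use induction. Put $S=t+1$, so that $K_{t+1}=1+2S-\delta_t^2S^2/K_t$.

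1) If $K_t\ge S$, then $S+1\le K_{t+1}\le2S+1$.

2) If $K_t\le(1+\alpha_t)S$, then $K_{t+1}\le1+(1+\alpha_t)S\le(1+\alpha_{t+1})(S+1)$. Moreover,
$$K_{t+1}-K_t-1=\frac{\alpha_t^2S^2-(K_t-S)^2}{K_t}\ge0.$$

3) If $\alpha S\le1$, then $K_{t+1}\ge S+1\ge(1+\alpha)S$. Otherwise $S>1$, and the induction hypothesis gives
$$K_{t+1}\ge1+2S-\frac{(1-\alpha)S^2}{S-1}=(1+\alpha)S+\frac{\alpha S-1}{S-1}\ge(1+\alpha)S.\qquad∎$$

### C. Proof of Theorem 1

Define
$$E_t=\|z_t\|^2+2(t+1)h_t+K_t\|g_t\|^2,\qquad \lambda_t=\frac{\delta_t^2}{K_t},\qquad b_t=(t+1)\lambda_t. \tag{8}$$
Lemma 3 gives $b_t<1$. Apply Lemma 2 with $(\lambda_t,b_t)$, and use $\langle g_{t+1},z_{t+1}\rangle\ge h_{t+1}$ on the left side. The coefficient of $h_{t+1}$ becomes $2(t+2)$, and that of $\|g_{t+1}\|^2$ is $K_{t+1}$. Thus
$$E_{t+1}\le(1+\lambda_t)E_t. \tag{9}$$
By (7), $E_0\le\|z_0+g_0\|^2=D^2$. Since $K_T\ge T+1$, we conclude that $2(T+1)f(x_T)\le E_T\le A_TD^2$. ∎

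### D. Proof of Corollary 1

Parts 2 and 3 of Lemma 3 give
$$(T+1)^{1-\alpha}\le\prod_{t=1}^{T}\Big(1+\frac{1-\alpha}t\Big)\le A_T\le2\prod_{t=1}^{T-1}\Big(1+\frac{1-\alpha}t\Big)\le2e\,T^{1-\alpha}.$$
The first inequality uses $(1+1/t)^{1-\alpha}\le1+(1-\alpha)/t$. Now apply Theorems 1 and 2. ∎

## Appendix B: Proof of Theorem 2

Here $L=1$, and we keep the notation (8). We construct a trajectory on which (9) is an equality for the first $n$ steps.

Let $n$ be the largest integer in $[1,T]$ with $n\le\delta_{n-1}T$, and let $n=0$ if there is none. Then $n\le T-1$. For $n\le t<T$, we have $\delta_t<(t+1)/T$ and hence $\lambda_t\le(t+1)/T^2$. Therefore
$$A_T\le eA_n. \tag{10}$$

**The trajectory.** Let $u_0,\dots,u_n$ be the standard basis of $\mathbb R^{n+1}$. Set $g_n=u_n$, $z_n=2Tu_n$ and $w_n=1$. For $t=n-1,\dots,0$, define
$$z_t=\frac{z_{t+1}+(1-b_t)g_{t+1}}{1+\lambda_t},\qquad \pi_t=z_t+(t+1)g_{t+1},\qquad g_t=g_{t+1}+w_tu_t,$$
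where $w_t>0$ is chosen so that
$$\|g_t\|=\frac{\delta_t}{K_t}\|\pi_t\|. \tag{11}$$
All these vectors have nonnegative entries. For $t<n$, both $z_t$ and $g_{t+1}$ are supported on the coordinates $j>t$.

We check by backward induction that $w_t$ exists, that is, that the right side of (11) exceeds $\|g_{t+1}\|$. Since $(1+\lambda_t)\pi_t=z_{t+1}+(t+2)g_{t+1}$, that side equals
$$\frac{\delta_t}{K_t+\delta_t^2}\,\|z_{t+1}+(t+2)g_{t+1}\|.$$

- For $t=n-1$, we have $K_t+\delta_t^2\le2n$. So the expression exceeds $\delta_{n-1}T/n\ge1=\|g_n\|$.
- For $t<n-1$, the vector inside the norm dominates $\pi_{t+1}$ entrywise. Also $\delta_t\ge\delta_{t+1}$, and $K_t+\delta_t^2<K_{t+1}$ by Lemma 3. So the expression exceeds $\delta_{t+1}\|\pi_{t+1}\|/K_{t+1}=\|g_{t+1}\|$.

**The objective.** Let $f(x)=\sum_{j=0}^n\phi_{w_j}(\langle x,u_j\rangle)$, where
$$\phi_w(s)=\begin{cases}s^2/2,&|s|\le w,\\ w|s|-w^2/2,&|s|>w.\end{cases}$$
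This function is convex and 1-smooth, and its only minimizer is $0$.

Put $x_t=z_t+g_t$ for $t\le n$. Coordinate $j$ of $x_t$ is zero for $j<t$ and at least $w_j$ for $j\ge t$. Hence $\nabla f(x_t)=g_t$ and $h_t=\langle g_t,z_t\rangle$. For $t<n$, the latter also equals $\langle g_{t+1},z_t\rangle$. So the upper bound on $h_t$ and the last inequality in (7) are both tight.

**The preconditioners.** For $t<n$,
$$r_t:=x_t-g_t-x_{t+1}=-\lambda_tz_t-b_tg_{t+1}=-\lambda_t\pi_t.$$
By (11), $\|r_t\|=\delta_t\|g_t\|$. Remark 1 provides an admissible $P_t$ that produces this step. All equality conditions of Lemma 2 hold, and $E_0=D^2$. Consequently,
$$A_nD^2=E_n=4T^2+4T(n+1)+K_n\le8T^2+2T.$$

From $x_n=(2T+1)u_n$ onward, take $P_t=I$. Each step subtracts $u_n$, so
$$f(x_T)=T+n+\tfrac12\ge\frac{A_nD^2}{8(T+1)}.$$
The theorem follows from (10) and $8e<22$. We also have $\|x_n\|^2\ge E_n/2\ge A_TD^2/(2e)$, as stated in Section VI-A. ∎

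## Appendix C: Proof of Theorem 3

We prescribe the gradients and iterates, and then verify (2). Coordinate $i$ moves away from the minimizer at the large rate until about time $i$. It then returns at the small rate.

### A. Additional notation

Put
$$m=1-\delta,\quad M=1+\delta,\quad p=\frac{M-\alpha}2,\quad q=\frac{\alpha-m}2,\quad a=\frac{1-\alpha}{\alpha\delta}.$$
Then $p,q\in(0,1)$. Using $\alpha^2=mM$, one checks that
$$p+q=\delta,\quad p-q=1-\alpha,\quad \frac{p^2}M=\frac{q^2}m=\frac{1-\alpha}2,\quad \frac pM=a(1-p),\quad \frac qm=a(1+q). \tag{12}$$
In particular, $q/m-p/M=a\delta$ and $q/m+p/M=\delta/\alpha$.

We will choose a small $\epsilon\in(0,1)$, then a large integer $N$, and then a large integer $t_0\ge2N$. All times below are at least $t_0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\delta$. Those in $O_N(\cdot)$ may also depend on $N$.

For coordinates $i\ge1$, define
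$$\gamma_t^+(i)=\frac qm\,i^{-m/2}t^{-q-1},\qquad\gamma_t^-(i)=\frac pM\,i^{-M/2}t^{p-1},\qquad\theta_t(i)=\min\Big\{1,\frac{(t-i)_+}N\Big\}.$$
Let $g_t=\theta_t\gamma_t^+-(1-\theta_t)\gamma_t^-$, with products taken entrywise. This vector lies in $\ell^2$ because $M>1$.

Let $P_t$ be diagonal, with entry $m$ where $g_t(i)>0$ and entry $M$ elsewhere. The number $g_t(i)$ is negative for $t\le i$ and positive for $t\ge i+N$. In between, it is positive exactly when $(t-i)t^{-\delta}/(N-t+i)$ exceeds a threshold independent of $t$. This ratio increases with $t$, so each entry of $P_t$ drops at most once.

Finally, set
$$d_t=P_tg_t,\qquad x_t=\sum_{j\ge t}d_j,\qquad f_t=\frac12\sum_{j\ge t}\langle g_j+g_{j+1},d_j\rangle, \tag{13}$$
where the sum defining $x_t$ is taken coordinatewise. Then $x_{t+1}=x_t-P_tg_t$ and $-M\gamma_t^-\le d_t\le m\gamma_t^+$. Write
$$H(j,l)=\langle g_j-g_{j+1},d_l\rangle,\qquad \mathcal B(s,t)=f_s-f_t-\langle g_t,x_s-x_t\rangle.$$

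We will use the following elementary estimates for $\tau\le\tau'$:
$$\sum_{i\le\tau}i^{-m}=\frac{\tau^\delta}\delta+O(1),\qquad\sum_{\tau<i\le\tau'}\frac1i=\ln\frac{\tau'}\tau+O(\tau^{-1}),\qquad\sum_{i>\tau}i^{-M}=\frac{\tau^{-\delta}}\delta+O(\tau^{-M}). \tag{14}$$
They imply $\|g_t\|^2=O(t^{-\alpha-1})$.

### B. Useful lemmas

**Lemma 4** (Nearby times). *For $j,l\in[t,(1+\epsilon)t]$, we have $\|g_{j+1}-g_j\|^2=O(t^{-\alpha-2}/N)$, $|H(j,l)|=O(t^{-\alpha-2})$, and*
$$H(j,l)\ge\Big(\frac{\delta m}{2\alpha}-O(\epsilon)-O_N(t^{-\delta})\Big)t^{-\alpha-2}.$$

*Proof.* Write $g_{j+1}-g_j=R+W$, where
$$R=(\theta_{j+1}-\theta_j)(\gamma^+_{j+1}+\gamma^-_{j+1}),\qquad W=\theta_j(\gamma^+_{j+1}-\gamma^+_j)-(1-\theta_j)(\gamma^-_{j+1}-\gamma^-_j).$$
The vector $R$ is nonnegative and supported on the $N$ coordinates $j-N<i\le j$. On these coordinates, $R(i)=O(t^{-\alpha/2-1}/N)$ and $|d_l(i)|=O(t^{-\alpha/2-1})$. By (14), $\|W\|^2=O(t^{-\alpha-3})$. This proves the first two claims.

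For the third claim, we compute in units of $t^{-\alpha-2}$, up to errors $O(\epsilon)+O_N(t^{-\delta})$.

The entries of $R$ sum to $(\delta/\alpha)j^{-\alpha/2-1}(1+O_N(1/t))$. Since $d_l\le m\gamma_l^+$, the term $-\langle R,d_l\rangle$ is at least $-q\delta/\alpha$.

For $-\langle W,d_l\rangle$, we split the coordinates into three groups.

- By (14), those with $i\le t-N$ contribute $q^2(1+q)/(m\delta)$.
- Those with $i\ge(1+\epsilon)t$ contribute $p^2(1-p)/(M\delta)$.
- The remaining $O(\epsilon t+N)$ coordinates contribute $O(1/t)$ each, which is within the error.

By (12), the first two contributions sum to $\delta/2$. Finally, $\delta/2-q\delta/\alpha=\delta m/(2\alpha)$. ∎

**Lemma 5** (Arbitrary times). *We have $x_t\in\ell^2$. Both $f_t$ and $\langle g_t,x_t\rangle$ equal $at^{-\alpha}+O_N(t^{-\alpha-\delta})$. With $\tau=\min\{s,t\}$,*
$$\mathcal B(s,t)\ge-O_N(\tau^{-\alpha-\delta}).$$

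*Proof.* By (12) and (14), $\langle g_t,d_t\rangle=a\alpha t^{-\alpha-1}(1+O_N(t^{-\delta}))$. The summand of $f_t$ in (13) is $\langle g_j,d_j\rangle-H(j,j)/2$. Summing and using Lemma 4 gives the estimate for $f_t$.

Next, for real $t$, let
$$X_t(i)=\min\{i^{-M/2}t^p,\;i^{-m/2}t^{-q}\}.$$
The quantity $-\partial_tX_t(i)$ equals $-M\gamma_t^-(i)$ for $t<i$ and $m\gamma_t^+(i)$ for $t>i$. We compare the sum defining $x_t(i)$ with the integral of this piecewise monotone function.

The error is $O(X_t(i)/t)$, plus $O_N(i^{-\alpha/2-1})$ when $i>t-N$. The second term accounts for the switch and for the at most $N$ transitional summands. When $i>t-N$, we have $i^{-\alpha/2-1}=O(X_t(i)/t)$, because $X_t(i)=i^{-\alpha/2}\min\{(t/i)^p,(t/i)^{-q}\}$ and $p<1$. Thus, uniformly in $i$,
$$x_t(i)=(1+O_N(1/t))\,X_t(i). \tag{15}$$
In particular, $x_t\in\ell^2$.

Put $y=(1-p)\ln(s/t)$ if $s\ge t$, and $y=(1+q)\ln(s/t)$ otherwise. Then $s^{-\alpha}e^y$ equals $t^{p-1}s^{-q}$ in the first case and $t^{-q-1}s^p$ in the second.

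Split the sum $\langle g_t,x_s\rangle$ at $i=\min\{s,t\}$ and at $i=\max\{s,t\}$. By (12), (14) and (15), the leading terms of the three parts are $s^{-\alpha}e^y$ times
$$\frac q{m\delta},\qquad-ay,\qquad-\frac p{M\delta}.$$
The total error, including the coordinates $t-N<i\le t$, is $O_N(\tau^{-\delta})\,s^{-\alpha}e^y(1+|y|)$.

Moreover, $s^{-\alpha}e^y(1+|y|)=O(\tau^{-\alpha})$. This is immediate when $s<t$, since then $y<0$. When $s\ge t$, it follows from $s^{-\alpha}e^y=t^{-\alpha}(s/t)^{-q}$. Therefore
$$\langle g_t,x_s\rangle=as^{-\alpha}e^y(1-y)+O_N(\tau^{-\alpha-\delta}).$$
Taking $s=t$ gives the estimate for $\langle g_t,x_t\rangle$. The last claim follows from $e^y(1-y)\le1$ and
$$\mathcal B(s,t)=(f_s-\langle g_t,x_s\rangle)+(\langle g_t,x_t\rangle-f_t).\qquad∎$$

### C. Completing the proof

Substituting (13) gives
$$\mathcal B(s,t)=\sum_{t\le j\le l<s}H(j,l)\quad(s>t),\qquad\mathcal B(s,t)=\sum_{s\le l\le j<t}H(j,l)\quad(s<t), \tag{16}$$
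where terms with $j=l$ have weight $1/2$. In both cases, the total weight is $(s-t)^2/2$.

To absorb the error in Lemma 5, add a coordinate $i=0$ with gradient $g_t(0)=t^{-1-q/2}$ and constant learning rate $m$. Extend $x_t$ and $f_t$ by (13). The quantities $f_t$, $H$ and $\mathcal B$ are additive over coordinates. The new coordinate increases $f_t$ and preserves our bounds on $\|g_t\|^2$ and $\|g_{j+1}-g_j\|^2$. It adds a positive amount to every $H(j,l)$, and this amount is $\Omega(t^{-3-q})$ when $j,l\in[t,2t]$.

We now verify (2) for the triples $(x_t,g_t,f_t)$, $t\ge t_0$, together with $(0,0,0)$. Let $\tau=\min\{s,t\}$.

*Case 1: $\max\{s,t\}\le(1+\epsilon)\tau$.* Choose $\epsilon$ small, depending only on $\delta$. For large $t_0$, Lemma 4 and (16) give
$$\mathcal B(s,t)\ge\frac{\delta m}{8\alpha}(s-t)^2\tau^{-\alpha-2},\qquad\|g_s-g_t\|^2=O(1/N)\,(s-t)^2\tau^{-\alpha-2}.$$
So (2) holds if $N$ is large enough in terms of $\delta$ and $L$.

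*Case 2: $\max\{s,t\}>(1+\epsilon)\tau$.* By (16), coordinate $0$ contributes $\Omega(\epsilon^2\tau^{-1-q})$ to $\mathcal B(s,t)$. Since $\alpha+\delta=1+2q$, Lemma 5 shows that the other coordinates contribute at least $-O_N(\tau^{-1-2q})$. Also $\|g_s-g_t\|^2=O(\tau^{-\alpha-1})=O(\tau^{-1-2q})$. So (2) holds for large $t_0$.

*Case 3: one triple is $(0,0,0)$.* We need both $f_t$ and $\langle g_t,x_t\rangle-f_t$ to be at least $\|g_t\|^2/(2L)$. The first bound follows from $f_t\ge at^{-\alpha}/2$ for large $t_0$. For the second, coordinate $0$ contributes $\Omega(t^{-1-q})$, as we see by letting $s\to\infty$ in (16). The other coordinates contribute $O_N(t^{-1-2q})$ by Lemma 5. So both bounds hold for large $t_0$.

The choices of $\epsilon$, $N$ and $t_0$ do not depend on $T$. Given $T$, put $J=t_0+T$. Let $V$ be spanned by the coordinate vectors $0,\dots,J-1$ and by the tail vector $(i^{-M/2})_{i\ge J}$. For $t_0\le t\le J$, the space $V$ contains $g_t$ and $d_t$, and $P_t$ acts diagonally in this orthogonal basis.

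Projecting each $x_t$ onto $V$ preserves (2) and the update rule. By Fact 1, there is a convex $L$-smooth function on $V$, with minimizer $0$, that has this trajectory. Start the method at the projection of $x_{t_0}$. Then $0<D\le\|x_{t_0}\|$, and the upper bound is a constant. After $T$ steps, the error is $f_J\ge\frac a2(t_0+T)^{-\alpha}$. ∎

## Appendix D: Proof of Theorem 4

Let $g=\nabla f(y_t)$. By convexity and $f(0)=0$,
$$f(y_t)\le f((1-\omega_t)x_t)+\omega_t\langle g,x_0\rangle\le(1-\omega_t)f(x_t)+\omega_tD\|g\|.$$
Lemma 1 then gives
$$f(x_{t+1})\le(1-\omega_t)f(x_t)+\omega_tD\|g\|-\frac{\alpha^2}2\|g\|^2\le(1-\omega_t)f(x_t)+\frac{\omega_t^2D^2}{2\alpha^2}.$$
Multiply by $(t+1)(t+2)$ and sum over $t<T$. This yields $T(T+1)f(x_T)\le2TD^2/\alpha^2$. Finally, $\alpha^{-2}=(\kappa+1)^2/(4\kappa)\le\kappa$. ∎

## Appendix E: Proof of Theorem 5

Put $\beta=(1-\alpha)/(1+\alpha)$, so that the claimed rate is $T^{\beta-1}$.

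### A. Upper bound

For a quadratic, $\langle g_t,z_t\rangle=2h_t$. Define
$$F_t=\|z_t\|^2+(t+1)\big[2(1+\alpha)h_t+(1+\alpha)^2\|g_t\|^2\big].$$
Lemma 2 with $b=1-\alpha$ and $\lambda=\beta/(t+1)$ gives
$$F_{t+1}\le\Big(1+\frac\beta{t+1}\Big)F_t+3\|g_{t+1}\|^2.$$
We have $F_0\le4E_0\le4D^2$. By Lemma 1, $\sum_t\|g_t\|^2\le2f(x_0)/\alpha^2\le D^2/\alpha^2$. Hence
$$2(T+1)f(x_T)\le F_T\le e\,T^\beta\,(4+3\alpha^{-2})\,D^2.$$

### B. Lower bound

We first work in the $L^2$ space of the measure $u^{\beta-1}du$ on $[0,\alpha L]$. Let $Q$ be multiplication by $u/\alpha$, and let $f(x)=\frac12\langle x,Qx\rangle$. This function is convex and $L$-smooth. Take $x_0\equiv1$ and
$$x_{t+1}=(1+\lambda_t)(x_t-\alpha g_t),$$
where $\lambda_t>0$ is specified below. Then $x_t(u)=\Lambda_t(1-u)^t$, with $\Lambda_t=\prod_{s<t}(1+\lambda_s)$.

Let $d_t=x_t-x_{t+1}$. By Remark 1, the step is admissible if $\|d_t-g_t\|\le\delta\|g_t\|$. This is equivalent to
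$$\|d_t-\alpha g_t\|^2\le2(1-\alpha)\langle g_t,d_t\rangle. \tag{17}$$
Put $I_j(t)=\int_0^{\alpha L}u^{\beta-1+j}(1-u)^{2t}\,du$. Since $d_t-\alpha g_t=-\lambda_t(1-u)x_t$,
$$\|d_t-\alpha g_t\|^2\le\lambda_t^2\Lambda_t^2I_0(t),\qquad\langle g_t,d_t\rangle\ge\frac{\Lambda_t^2}\alpha\big(I_2(t)-\lambda_tI_1(t)\big).$$
So (17) holds if $\lambda_t$ is the positive root of
$$\lambda^2I_0(t)=\nu\big(I_2(t)-\lambda I_1(t)\big),\qquad\nu=\frac{2(1-\alpha)}\alpha=\frac{4\beta}{1-\beta}.$$

Each $I_j(t)$ differs from a complete Beta integral by an exponentially small amount. Hence
$$I_j(t)=\Gamma(\beta+j)\,(2t)^{-\beta-j}\,(1+O(1/t)),$$
with constants depending on $\delta$ and $L$. Thus $\ell=2t\lambda_t$ solves a quadratic equation whose coefficients are within $O(1/t)$ of those of $\ell^2=\nu\beta(\beta+1-\ell)$. The positive root of the latter is $2\beta$, and it is simple. It follows that $\lambda_t=\beta/t+O(t^{-2})$ and $\Lambda_T=\Theta(T^\beta)$. Therefore
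$$f(x_T)=\frac{\Lambda_T^2I_1(T)}{2\alpha}=\Theta(T^{\beta-1}),$$
while $D^2=I_0(0)$ is a constant.

To obtain a finite-dimensional instance, replace the measure by its Gauss quadrature rule with $T+1$ nodes. This rule has positive weights and nodes in $(0,\alpha L)$, and it is exact for polynomials of degree at most $2T+1$. It therefore preserves $D$, $f(x_T)$, and (17) for all $t<T$. ∎
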